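# Recovery of a Sparse Signal Without Low Frequencies: A Short Proof of the Concentration Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a square-integrable function has its spectrum in an interval of length $\Omega$, in cycles per unit time. Suppose also that a measurable set fills at most the fraction $\rho$ of every interval of length $1/(c\Omega)$. Donoho and Stark showed that the set carries at most the fraction $(2+1/c)\rho$ of the function's energy. We give a short, self-contained proof for every $c>0$, with the smaller constant $1+\lceil 1/c\rceil$. It uses only the Cauchy–Schwarz inequality, the Plancherel and Parseval identities, and a telescoping sum. When $1/c$ is an integer the constant is best possible and equals that of Donoho and Logan. For other $c$ their constant is smaller.

**Key Words and Phrases.** Bandlimited Functions. Maximum Density. Large Sieve. Sums of Squares. Stable Recovery.

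## 1 Introduction

A seismic record says almost nothing about the lowest frequencies of the reflectivity that produced it. These frequencies can nevertheless be restored if the reflectivity is sparse enough. Two signals that the record cannot distinguish differ by a low frequency function, and such a function cannot live on a thin set.

*Donoho and Stark* [7] made this precise for sets of small total measure. In [6] they treated sets that are thin only locally, as measured by the *maximum density*

$$\rho(T,\Omega)=\Omega\,\sup_t\,\bigl|T\cap[t,t+1/\Omega]\bigr|.$$

Their main result, Theorem 2 of [6], is the following. *If $f\in L_2$ has its angular frequencies in $W=[-\pi\Omega,\pi\Omega]$, then for every measurable $T$ and every $c>0$,*

$$\int_T|f|^2\le(2+1/c)\,\rho(T,c\Omega)\int|f|^2. \tag{1}$$

They approximate $f$ by trigonometric polynomials, quote a large sieve inequality of Bombieri, and pass to the limit.

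*Donoho and Logan* [5] lowered the constant to $1+1/c$. Their proof rests on Selberg's majorant of an interval, which is built from Beurling's extremal function (see *Montgomery* [11] and *Vaaler* [13]). A factorization theorem for entire functions converts the majorant into a convolution kernel of short support. Another route to a constant like that in (1) is the argument of *Bombieri* [3] for separated points. It uses a trapezoidal weight and sums estimates for the off-diagonal terms over all distances. Arguments that estimate $f$ through its derivative, such as those of *Gallagher* [8] and *Baranov, Jaming, Kellay and Speckbacher* [1], are brief, but their constants are too large to give (1) at $c=1$ or below.

In section 2 we prove (1), with the constant $1+\lceil1/c\rceil$, using no extremal function, factorization theorem or off-diagonal estimate. Convolution with a short kernel is an old device, used by *Davenport and Halberstam* [4] and in [5], and the weight that emerges is Selberg's. Our contribution is to replace the single kernel by a short list of elementary ones, the differences of consecutive exponentials. Their norms are obvious, and the one inequality they must satisfy follows by telescoping. We have not seen this decomposition elsewhere.

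The proof of (1) is complete by the end of Lemma 2. Sections 3 and 4 give brief derivations of the $L_1$ inequality and the discrete $l_2$ inequality of [6]. Section 5 discusses the constant.

## 2 Concentration in $L_2$ Norm

Let $P_W$ be the orthogonal projection onto the functions with frequencies in $W$, and let $P_T$ be multiplication by $1_T$. The recovery problem is to find a sparse signal $s$ from the data $r=(I-P_W)s+n$, where $n$ is noise. Its stability is governed by

$$\lambda_0(T,\Omega)=\|P_TP_W\|=\|P_WP_T\|,$$

whose square is the largest fraction of its energy that a bandlimited function can place on $T$. We write $\hat u(x)=\int u(t)e^{-2\pi ixt}\,dt$, so that $W$ corresponds to $|x|\le\Omega/2$.

**Theorem 1** *Let $T$ be measurable, let $\Omega,c>0$, and put $m=\lceil1/c\rceil$. Then*

$$\lambda_0(T,\Omega)^2\le(m+1)\,\rho(T,c\Omega). \tag{2}$$

**Proof.** Choose the unit of time so that $c\Omega=1$. Then $T$ meets each unit interval in measure at most $\rho=\rho(T,c\Omega)$, and the band has length $1/c\le m$. Modulation moves the band without changing supports. So it suffices to show that, for $u\in L_2$ vanishing off $T$,

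$$\int_0^m|\hat u|^2\le(m+1)\,\rho\,\|u\|^2.$$

If $g\in L_2$ vanishes off $[0,1]$, the integral defining $(g*u)(t)$ extends only over $T\cap[t-1,t]$. By Plancherel and Cauchy–Schwarz,

$$\int|\hat g|^2|\hat u|^2=\int|g*u|^2\le\rho\iint|g(t-y)|^2|u(y)|^2\,dy\,dt=\rho\,\|g\|^2\|u\|^2. \tag{3}$$

Let $e_j(t)=e^{2\pi ijt}\,1_{[0,1]}(t)$ for $j\in\mathbf Z$. These functions are orthonormal, so the squared norms of the kernels

$$e_0,\quad e_0-e_1,\quad e_1-e_2,\quad\dots,\quad e_{m-1}-e_m,\quad e_m \tag{4}$$

total $2m+2$. Adding (3) over these kernels gives

$$\int w\,|\hat u|^2\le(2m+2)\,\rho\,\|u\|^2,\qquad w=|\hat e_0|^2+\sum_{j=0}^{m-1}|\hat e_j-\hat e_{j+1}|^2+|\hat e_m|^2 .$$

The next lemma finishes the proof. ∎

**Lemma 2** *$w\ge2$ on $[0,m]$.*

**Proof.** By continuity we may take $x\in(0,m)$ not an integer. Put

$$b_j=\hat e_j(x)=\frac{C}{j-x},\qquad C=\frac{e^{-2\pi ix}-1}{2\pi i}.$$

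The differences $b_j-b_{j+1}$, $j\in\mathbf Z$, are the Fourier coefficients of $(1-e^{2\pi it})e^{-2\pi ixt}$ on $[0,1]$. By Parseval,

$$\sum_{j\in\mathbf Z}|b_j-b_{j+1}|^2=\int_0^1|1-e^{2\pi it}|^2\,dt=2.$$

For $j\ge m$ the numbers $1/(j-x)$ tend monotonically to zero, so

$$\sum_{j\ge m}|b_j-b_{j+1}|^2\le\Bigl(\sum_{j\ge m}|b_j-b_{j+1}|\Bigr)^2=|b_m|^2 .$$

In the same way, the terms with $j<0$ contribute at most $|b_0|^2$. Hence $2\le w(x)$. ∎

Since $m+1<2+1/c$, Theorem 1 contains (1). In [6], display (6) has $\rho(T,\Omega)$ where display (7) of its proof has $\rho(T,c\Omega)$. That reading is covered as well, because $c=1$ in (2) gives $\lambda_0(T,\Omega)^2\le2\rho(T,\Omega)$.

The recovery theorem of [6] follows by the method of [7], with the density limit $1/4$ in place of $1/6$.

**Corollary 3** *Let $0\le l<1/4$, and let $\mathcal S$ consist of the functions in $L_2$ that vanish off some set $T$ with $\rho(T,\Omega)\le l$. There is a mapping $\tilde s$ such that, whenever $r=(I-P_W)s+n$ with $s\in\mathcal S$ and $n\in L_2$,*

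$$\|s-\tilde s(r)\|\le2(1-4l)^{-1/2}\|n\|.$$

**Proof.** Put $A=I-P_W$. A difference $h$ of two members of $\mathcal S$ vanishes off a set of density at most $2l$. Theorem 1 with $c=1$ gives

$$\|Ah\|^2=\|h\|^2-\|P_Wh\|^2\ge(1-4l)\|h\|^2.$$

Given $r$, choose $s_k\in\mathcal S$ so that $\|r-As_k\|$ tends to its infimum $d$ over $\mathcal S$. As $0\in\mathcal S$, the last inequality shows that $(s_k)$ is bounded. Let $\tilde s(r)$ be the weak limit of a subsequence. Since $d\le\|r-As\|=\|n\|$, along that subsequence

$$(1-4l)^{1/2}\|s-\tilde s(r)\|\le\liminf\|As-As_k\|\le\|n\|+d\le2\|n\|.\qquad∎$$

The weight $w$ explains the relation to [5]. Expanding the squares and using $\frac1{(j-x)(j+1-x)}=\frac1{j-x}-\frac1{j+1-x}$, we find

$$\frac{w(x)}2=\frac{\sin^2\pi x}{\pi^2}\left(\sum_{j=0}^m\frac1{(x-j)^2}+\frac1x+\frac1{m-x}\right).$$

This is Selberg's majorant of $[0,m]$. The usual treatment proves that it majorizes, computes its integral, and then factors it. Writing it as a sum of squares through (4) supplies the integral and removes the need to factor, so only Lemma 2 is left to check.

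## 3 Concentration in $L_1$ Norm

The companion problem is to recover a bandlimited signal from data containing impulsive noise. Let $B_1(\pi\Omega)$ be the space of entire functions of exponential type at most $\pi\Omega$ that are integrable on the real axis. Here we quote one classical fact, Bernstein's inequality: $\|f'\|_1\le\pi\Omega\|f\|_1$ for $f\in B_1(\pi\Omega)$ (*Boas* [2], Chapter 11).

The following bound is the case $d\mu=1_T\,dt$ of inequality (33) of [6]. For $c=1$ it is Theorem 7 there. The argument is Gallagher's [8], and we claim no novelty for it.

**Theorem 4** *Let $T$ be measurable, let $\Omega,c>0$, and let $f\in B_1(\pi\Omega)$. Then*

$$\int_T|f|\le\Bigl(1+\frac\pi{2c}\Bigr)\rho(T,c\Omega)\,\|f\|_1 .$$

**Proof.** Again take $c\Omega=1$, so that $f$ has type at most $\pi/c$. Integration by parts on each half of $[-\frac12,\frac12]$ gives

$$f(t)=\int_{-1/2}^{1/2}f(t-y)\,dy+\int_{-1/2}^{1/2}\bigl(\tfrac12\operatorname{sgn}y-y\bigr)f'(t-y)\,dy .$$

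Thus $|f(t)|$ is at most the integral of $|f|+\frac12|f'|$ over $[t-\frac12,t+\frac12]$. Integrating over $t\in T$ and changing the order of integration,

$$\int_T|f|\le\rho(T,c\Omega)\bigl(\|f\|_1+\tfrac12\|f'\|_1\bigr).$$

Now apply Bernstein's inequality. ∎

This gives the perfect recovery phenomenon of *Logan* [10], in the form stated in [6].

**Corollary 5** *Let $r=s+n$, where $s\in B_1(\pi\Omega)$ and $n\in L_1$ vanishes off a set $T$ with $\rho(T,c\Omega)<1/(2+\pi/c)$ for some $c>0$. Then $s$ is the unique minimizer of $\|r-f\|_1$ over $f\in B_1(\pi\Omega)$.*

**Proof.** For nonzero $h\in B_1(\pi\Omega)$, Theorem 4 gives $\int_T|h|<\int_{T^c}|h|$. Therefore

$$\|r-(s+h)\|_1\ge\|n\|_1-\int_T|h|+\int_{T^c}|h|>\|n\|_1 .\qquad∎$$

## 4 Discrete Time

The kernels (4) also serve for sequences indexed by the integers mod $N$. Let $1\le K<N$ be an integer, and let $P_W$ project onto the frequencies $2\pi k/N$ with $|k|\le K/2$.

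**Theorem 6** *Suppose $T\subset\mathbf Z/N\mathbf Z$ has at most $\nu$ points in each closed arc of length $N/K$ of the circle $\mathbf R/N\mathbf Z$. Then $\|P_TP_W\|^2\le2\nu K/N$.*

**Proof.** Let $u$ vanish off $T$, and put $\hat u_k=\sum_tu_te^{-2\pi ikt/N}$. Regard a function $g\in L_2[0,1]$ as a function on $\mathbf R/K\mathbf Z$, and form

$$G(y)=\sum_{t\in T}u_t\,g(y-tK/N).$$

At each $y$, at most $\nu$ terms are nonzero. The Fourier coefficients of $G$ are $\hat g(k/K)\,\hat u_k/K$. Parseval and Cauchy–Schwarz give the analog of (3):

$$\frac1K\sum_{k\in\mathbf Z}|\hat g(k/K)|^2|\hat u_k|^2=\int_0^K|G|^2\le\nu\,\|g\|^2\|u\|^2 .$$

Add this over the three kernels (4) with $m=1$, each multiplied by $e^{-\pi iy}$. By Lemma 2, $w(k/K+\frac12)\ge2$ for $|k|\le K/2$. Hence

$$\|P_Wu\|^2=\frac1N\sum_{|k|\le K/2}|\hat u_k|^2\le\frac{2\nu K}N\,\|u\|^2 .\qquad∎$$

Theorem 10 of [6] has $3+1/K$ in place of $2$. The constant $2$ is known; see *Riegler and Bölcskei* [12], Theorem 1.2.

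## 5 Improvements

When $c=1/m$ for an integer $m$, no constant smaller than $m+1$ works in (2) for all $T$. This is shown by an example of the kind familiar from the large sieve [11].

Take $c\Omega=1$ and move the band to $[0,m]$. For $p>1$ and $0<\epsilon<\min(1,p-1)$, the set $T=[0,\epsilon]+p\mathbf Z$ has $\rho(T,1)=\epsilon$. Let

$$f=D\phi,\qquad D(t)=\sum_{j=0}^me^{2\pi ijt/p},$$

where $\hat\phi\not\equiv0$ is smooth and supported in $[0,\eta]$, with $\eta<\min(1/p,\;m-m/p)$. Then $f$ has its spectrum in $[0,m]$, and $\sum_k|\phi(t+kp)|^2$ is constant by Poisson summation. Consequently, as $\epsilon\to0$,

$$\frac{\int_T|f|^2}{\int|f|^2}=\frac{\int_0^\epsilon|D|^2}{\int_0^p|D|^2}\sim\frac{m+1}p\,\epsilon .$$

Letting $p\to1$ proves the claim.

When $1/c$ is not an integer, rounding it up loses something. Theorem 1 remains stronger than (1), but it does not reach the constant $1+1/c$ of [5]. The underlying extremal problem for arbitrary lengths is solved by *Littmann* [9]. Theorem 4 is not sharp either: at $c=1$, [5] obtains $\pi/2$ in place of $1+\pi/2$. We do not know a list of kernels as simple as (4) that gives $1+1/c$ for every $c$.
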